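\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{The Cost in Forecast Accuracy of Optimal\\ Pseudo-Out-Of-Sample Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression models are often chosen by their pseudo-out-of-sample forecast errors and then re-estimated on the full sample. This paper asks which forecasts make that choice asymptotically optimal, and how accurate those forecasts can be. When almost the whole sample is used for evaluation, optimal selection is possible if and only if the forecasts are allowed to give up about one fifth of the predictability of a weak regressor. The largest share they can retain is $0.7968\ldots$, the positive root of $b=1-e^{-2b}$. The bound covers all forecasts, linear or not, that each model makes from its own regressors, and a ridge forecast attains it. The paper finds the exact frontier between forecast accuracy and selection loss for recursive and rolling forecasts with any nonvanishing evaluation share. It also constructs one-sided forecasts that select an optimal two-sided smoother without smoothness assumptions.
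\end{abstract}

\section*{1\quad Introduction}

A standard way to choose among regressions in economics and finance is to let each model forecast the data one step at a time and keep the one with the smallest squared errors. The winner is then re-estimated on all of the data. Lusompa (2025) therefore holds this procedure to the standard that Li (1987) and Andrews (1991) use for cross-validation: the integrated mean squared error (IMSE) of the selected \emph{full-sample} fit should be asymptotically the smallest available. The optimality theorems for forecasting in that paper assume that the IMSE of each model's real-time forecasts is asymptotically equal to the IMSE of its full-sample fit. Forecasts use less data, so this assumption generally fails when estimation variance is a substantial part of the loss. However, a researcher is free to score forecasts other than least squares forecasts. Which forecasts make the procedure optimal, and can they also be good forecasts?

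For least squares forecasts much is known. Wei (1992) shows that accumulating errors from the start of the sample behaves like BIC. Inoue and Kilian (2006) and Hansen and Timmermann (2015) relate out-of-sample comparisons to in-sample criteria in fixed dimension. The closest optimality result is that of Ing (2007), who obtains efficiency for infinite order autoregressions by letting the evaluation period be a vanishing share of the sample. Other work changes the score rather than the forecasts (Clark and West, 2007; Zhang and Lei, 2023), or switches between models so that large ones are not held back by their early errors (van Erven et al., 2012).\footnote{More recently, Djogbenou (2026) selects a rolling window efficiently for forecast loss, and Li (2026) studies the counting constraints between training size and test coverage. Shrinking forecasts toward a benchmark in order to improve their accuracy is studied by Clark and McCracken (2009).}

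A second line of work is Bayesian. A marginal likelihood is a sum of one-step log scores (Dawid, 1984), and George and Foster (2000) observe that, with known error variance, a $g$-prior with $g\approx3.92$ reproduces AIC. The simplest forecast below uses this prior, and the constant $0.7968$ is $g/(1+g)$ at their value. What is new here is that this constant bounds every forecasting method, and that it is attained with unweighted squared errors and unknown, unequal variances.

For time-varying parameters the closest method is one-sided cross-validation (Hart and Yi, 1998). It rescales the best forecasting bandwidth by a constant that depends on the smoothness of the unknown function. Savchuk and Hart (2017) design kernels for which two smoothness classes share a constant.

This paper determines the worst-case loss ratio that must accompany any given level of forecast accuracy, and gives explicit forecasts that attain it. For example, rolling forecasts with window $R$ select optimally among models with weak predictors once they are multiplied by $2R/(R+T)$. For time-varying parameters, one set of forecasts works for every Riemann integrable trend. Section 2 sets up the problem. Section 3 contains the theorems, Section 4 discusses their implications and limits, and Section 5 concludes. Three lemmas are proved in the appendix.

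\textbf{Some notation}: $\|\cdot\|$ denotes the Euclidean or Frobenius norm and $\|\cdot\|_{\op}$ the operator norm. The matrix $\Pi_t$ sets all but the first $t$ coordinates of a vector to zero. Everything may depend on $T$. Order symbols such as $o_p(r)$ hold uniformly over the candidate models, whose index is often dropped.

\section*{2\quad Preliminaries for Forecasting Schemes and Their Efficiency}

The data are $y_i=\mu_i+\varepsilon_i$ for $i=1,\dots,T$, with nonrandom $\mu$. Candidate $\alpha\in\mathcal A_T$ has a nonrandom regressor matrix $X(\alpha)$ of full column rank $p(\alpha)$, with rows $x_i$ and projection matrix $H$. Except in Section 3.3, its full-sample fit is $\hat\mu(\alpha)=Hy$. Omitting the factor $1/T$ from the IMSE, put
\[
L(\alpha)=\|\mu-\hat\mu(\alpha)\|^2,\qquad r(\alpha)=EL(\alpha).
\]
For least squares, $r=\|\eta\|^2+\nu$, where $\eta=(I-H)\mu$, $\nu=\sum_iH_{ii}\sigma_i^2$ and $\sigma_i^2=E\varepsilon_i^2$.

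The first $t_0$ observations are not scored, and $t_0/T\to\pi\in[0,1)$. The problem comes with a benchmark $f$, a vector that is known at time $t_0$ and lies in the column space of every candidate. It may be zero, or a small common model fitted to the first $t_0$ observations.

A \emph{recursive scheme} assigns to each model forecasts $m_i(\alpha)$ that are measurable functions of $X(\alpha)$, $f$ and $y_1,\dots,y_{i-1}$. A \emph{rolling scheme} uses only the last $R=t_0$ outcomes. Forecasts may be nonlinear, but they cannot use the regressors of rival models.\footnote{Some such restriction is needed. Otherwise one could run any other criterion and then spoil the last forecast of each model it rejects.} The selected model $\hat\alpha$ minimizes
\[
Q(\alpha)=\sum_{i>t_0}\{y_i-m_i(\alpha)\}^2 ,
\]
and it is \emph{asymptotically optimal} if $L(\hat\alpha)/\min_\alpha L(\alpha)\overset{p}{\to}1$.

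The accuracy of a scheme is measured on a correctly specified regression with one weak predictor and $f=0$:
\begin{equation}\label{test}
y_i=x_i\beta_T+\varepsilon_i,\qquad x_i,\varepsilon_i\ \text{all independent }N(0,1),\qquad \beta_T\to0,\quad T\beta_T^2\to\infty .
\end{equation}
Call $\Delta=\sum_{i>t_0}y_i^2-Q$ the \emph{gain} of a forecast. The \emph{efficiency} of the scheme in \eqref{test} is
\[
\Eff=\frac{\Delta}{\sum_{i>t_0}(x_i\beta_T)^2}.
\]
Asymptotically, this is the out-of-sample R-squared divided by the value it would take if $\beta_T$ were known.

The results are stated through four functions. Let $s$ be the share of the sample available to a forecast. Write $\langle\cdot\rangle$ for the average over $s\in(\pi,1)$ in the recursive case, and for the value at $s=\pi$ in the rolling case. For $g>0$ put $\kappa_s=sg/(1+sg)$ and
\[
\Gamma(g)=g\langle\kappa_s\rangle,\quad b(g)=\langle2\kappa_s-\kappa_s^2\rangle,\quad
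\lambda(g)=\frac{\langle\kappa_s^2/s\rangle}{b(g)},\quad
\rho(c)=\sup_{g>0}\Big\{g-\frac{\Gamma(g)}{c}\Big\}.
\]
In the rolling case with $\pi=0$ we have $\Gamma=0$ and $\rho=\infty$, and we set $b^*=0$. In all other cases $b$ increases strictly from 0 to 1, and direct calculation gives $\Gamma'=b$ and $\lambda=g-\Gamma/b$. Hence
\[
\rho(b(g))=\lambda(g),\qquad \lambda'=\Gamma b'/b^2>0 .
\]
Since $\lambda$ runs from 0 to $\langle1/s\rangle>1$, there is a unique $g^*$ with $\lambda(g^*)=1$. Put $b^*=b(g^*)$. In the recursive case,
\[
\frac1{1-\pi}\log\frac{1+g^*}{1+\pi g^*}=1+\frac{g^*-1}{(1+g^*)(1+\pi g^*)},\qquad b^*=1-\frac1{(1+g^*)(1+\pi g^*)} .
\]
At $\pi=0$ this gives $b^*=b_0=0.7968\ldots$, where $b_0=1-e^{-2b_0}$. In the rolling case, $\kappa_\pi=2\pi/(1+\pi)$ at $g^*$, and $b^*=4\pi/(1+\pi)^2$.

One construction is used repeatedly. For a positive semidefinite matrix $K$, the Cholesky factorization gives a strictly lower triangular $G$ with
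\begin{equation}\label{chol}
(I-G)(I+K)(I-G)'=\diag(1+v_i).
\end{equation}
Call $m=f+G(y-f)$ the \emph{$K$-forecast}. It would be the best linear forecast if $y-f$ had mean zero and covariance $I+K$. Let $K_t$ be the leading $t\times t$ block of $K$. Then
\begin{equation}\label{facts}
\sum_jG_{ij}^2\le v_i\le K_{ii},\qquad \sum_{i\le t}\log(1+v_i)=\log\det(I+K_t).
\end{equation}

\section*{3\quad Optimal Selection and Its Cost}

Section 3.1 constructs optimal schemes, Section 3.2 shows that no optimal scheme is more efficient, and Section 3.3 treats time-varying parameters.

\subsection*{3.1\quad Constant Parameter Case}

Fix $g>0$. Let $\Omega$ be either $I$ or, when $t_0\to\infty$, $(T/t_0)\Pi_{t_0}$. Consider the recursive ridge forecast
\begin{equation}\label{ridge}
m_i=f_i+x_i\Big(\sum_{j<i}x_j'x_j+g^{-1}X'\Omega X\Big)^{-1}\sum_{j<i}x_j'(y_j-f_j).
\end{equation}
With the second choice of $\Omega$, it uses no future regressors.

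Put $D=\|\mu-f\|^2$ and $h(\alpha)=\max_iH_{ii}$. Let $\delta(\alpha)$ be the smallest number such that
\[
|u'(\Pi_t-\tfrac tTI)w|\le\delta\|u\|\|w\|,\qquad |u'(\Omega-I)w|\le\delta\|u\|\|w\|
\]
for all $t\le T$ and all $u,w$ in the span of $\mu$ and the columns of $X(\alpha)$.

\begin{assumption}
(a) The errors are independent with mean zero, and their variances are bounded away from zero. For some integer $q\ge1$, $E\varepsilon_i^{4q}$ is bounded and $\sum_\alpha r(\alpha)^{-q}\to0$.

(b) $\max_\alpha(h+\delta^2)(1+D/r)\overset{p}{\to}0$.

(c) $\max_t|\sum_{i\le t}H_{ii}\sigma_i^2-(t/T)\nu|=o(r)$.
\end{assumption}

Part (a) is the type of condition used by Li (1987), and it implies $p=O(r)$. Part (b) says that second moments are stable over time. For well-behaved stationary regressors, $h$ and $\delta^2$ are of order $p/T$ up to logarithms. The condition then asks, up to logarithms, that $p/T\to0$ and $D/T\to0$. Thus either the predictors are weak, or the benchmark is consistent. The latter can be arranged in an infinite order regression by fitting $f$ on a growing set of regressors shared by all candidates. Part (c) allows heteroskedasticity that has no trend. It follows from (b) when the variances are equal.

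\begin{thm}
Under Assumption 1, the forecasts \eqref{ridge} satisfy
\begin{equation}\label{expansion}
Q(\alpha)=Q_0+(1-\pi)b(g)\{\|\eta\|^2+\lambda(g)\nu\}+o_p(r),
\end{equation}
where $Q_0$ does not depend on $\alpha$. Consequently
\[
L(\hat\alpha)/\min_\alpha L(\alpha)\le\max\{\lambda(g),1/\lambda(g)\}+o_p(1),
\]
and $\hat\alpha$ is asymptotically optimal when $g=g^*$.
\end{thm}

\begin{proof}
Only the column space of $X$ matters, so take $X'X=I$. Write $a=\mu-f$ and note that $(I-H)a=\eta$. The forecast \eqref{ridge} is the $K$-forecast for $K=gX(X'\Omega X)^{-1}X'$, and
\[
v_i=x_i(X'\Pi_{i-1}X+X'\Omega X/g)^{-1}x_i'=\frac{gH_{ii}}{1+g(i-1)/T}\{1+O(\delta)\}.
\]
Thus $\max v_i=O(h)$ and $\sum v_i=O(r)$. Also $a'(I+K)^{-1}a\le D$. Lemma 2, followed by Assumption 1(c) and summation by parts, gives
\begin{equation}\label{split}
Q=J_T-J_{t_0}+\nu\int_\pi^1\frac{g\,ds}{1+sg}+o_p(r).
\end{equation}
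Here, by the usual ridge identity,
\[
J_t=\min_{u\in\operatorname{span}X}\{\|\Pi_t(a+\varepsilon-u)\|^2+u'\Omega u/g\}.
\]

Take $t\in\{t_0,T\}$, $s=t/T$ and $\kappa=\kappa_s$. Write $u=\kappa a+z$, where $z=-\kappa\eta+k$ and $k$ ranges over the span of $X$. The objective becomes
\[
C_t-2z'\Pi_t\varepsilon-2z'\{(1-\kappa)\Pi_t-\kappa\Omega/g\}a+z'(\Pi_t+\Omega/g)z,
\]
where $C_t=\|\Pi_t((1-\kappa)a+\varepsilon)\|^2+\kappa^2a'\Omega a/g$ is the same for every model. Because $(1-\kappa)s=\kappa/g$, the third term is $O(\delta\sqrt D\|z\|)=o_p(\sqrt r)\|z\|$. The last term is $(s+1/g+O(\delta))\|z\|^2$, and $\|z\|^2=\kappa^2\|\eta\|^2+\|k\|^2$.

By Lemma 1 and Assumption 1(c), $\eta'\Pi_t\varepsilon=o_p(r)$ and $\|H\Pi_t\varepsilon\|^2=s\nu+o_p(r)$. Comparison with $k=0$ shows that the minimizer has $\|z\|^2=O_p(r)$, with or without the terms involving $\delta$. Those terms therefore change the minimum by $o_p(r)$, and
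\[
J_t=C_t+(s+1/g)\kappa^2\|\eta\|^2-\frac{\|H\Pi_t\varepsilon\|^2}{s+1/g}+o_p(r)
=C_t+s\kappa_s\|\eta\|^2-\kappa_s\nu+o_p(r).
\]
Substitute this into \eqref{split} and use
\[
\frac{d}{ds}(s\kappa_s)=2\kappa_s-\kappa_s^2,\qquad \frac g{1+sg}-\frac{d\kappa_s}{ds}=\frac{\kappa_s^2}s .
\]
This proves \eqref{expansion} with $Q_0=C_T-C_{t_0}$.

Finally, $L=\|\eta\|^2+\|H\varepsilon\|^2=r+o_p(r)$ by Lemma 1. The expression in braces in \eqref{expansion} lies between $\min(1,\lambda)r$ and $\max(1,\lambda)r$. Comparing $\hat\alpha$ with the minimizer of $L$ gives the bound on the ratio.
\end{proof}

For rolling windows it is enough to multiply the usual forecast by a constant.

\begin{thm}
Let $R/T\to\pi\in(0,1)$. Suppose Assumption 1 holds with $f=0$ and $\Omega=I$, and that $D=O(r)$ and $p\delta^2\to0$. Let $m_i$ be $\kappa_\pi$ times the rolling least squares forecast. Then the conclusions of Theorem 1 hold with the rolling versions of $b$ and $\lambda$. In particular, the multiplier $2\pi/(1+\pi)$ gives asymptotic optimality.
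\end{thm}

\begin{proof}
See appendix.
\end{proof}

\begin{rem}
Both schemes have $\Eff\overset{p}{\to}b(g)$. To see this, condition on the regressor in \eqref{test}. Uniformly in $i$, the forecast is $x_i\beta_T(\kappa_s+o_p(1))$ plus a linear form in past errors, with $s=i/T$ or $s=\pi$. The variances of these forms sum to $O_p(1)$, and the martingale $\sum m_i\varepsilon_i$ has variance $O_p(T\beta_T^2)$. Hence $\Delta=\sum_{i>t_0}(2m_iy_i-m_i^2)=T\beta_T^2\{(1-\pi)b(g)+o_p(1)\}$.
\end{rem}

\subsection*{3.2\quad A Bound for Every Scheme}

These schemes shrink even a single coefficient whose $t$-statistic diverges. One might hope to avoid this waste by pretesting, by empirical Bayes shrinkage, or by shrinking only large models. The next theorem rules out all of these.

\begin{thm}
Suppose a recursive or rolling scheme has $\limsup_TP(\Eff\ge c)>0$ for some $c>0$ and some sequence $\beta_T$ in \eqref{test}. Then for every $\rho_0<\rho(c)$ there is a sequence of problems with two nested candidates for which
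\[
\limsup_TP\{L(\hat\alpha)\ge\rho_0\min_\alpha L(\alpha)\}>0 .
\]
These problems have i.i.d.\ normal errors and satisfy Assumption 1 with $f=0$ and $\Omega=I$. If $T\beta_T^4\to0$, they also have $D=O(r)$ and $p\delta^2\to0$. In particular, a scheme that is asymptotically optimal on all such problems has $\Eff\le b^*+o_p(1)$.
\end{thm}

The reason is that a large model must learn its coefficients in real time, and no forecasting method avoids that cost. A small model that forecasts efficiently then wins even when the large model has the better full-sample fit.

\begin{proof}
We may assume $\rho_0>1$. Choose $g$ and $a$ with $\Gamma(g)/c<a<g-\rho_0$. Put $p=\lfloor T\beta_T^2/a\rfloor$, so that $p\to\infty$ and $p/T\to0$. Define $\sigma^2$ by $\sigma^2(1+gp/T)=1+\beta_T^2$, so that $\sigma\to1$.

We first randomize the problem. Let $Z$ be $T\times p$ with independent standard normal entries and rows $z_i$. Independently, let $\theta$ be uniform on the sphere $\|\theta\|^2=\sigma^2gp/T$. Since $g>a$, for large $T$ there is a unit vector $u=u(\theta)$ with $u'\theta=\beta_T$. Set $y=Z\theta+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2I)$. The large model has regressors $Z$, and the small model has the single regressor $x=Zu$.

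\emph{The losses.} The standard bound $E\|Z'Z/T-I\|_{\op}=O(\sqrt{p/T})$ (Davidson and Szarek, 2001) and Doob's inequality give
\begin{equation}\label{gram}
\max_t\|Z'\Pi_tZ/T-(t/T)I\|_{\op}=O_p(\sqrt{p/T}).
\end{equation}
Also $\max_i\|z_i\|^2=O_p(p+\log T)$. Both $x$ and $\mu$ lie in the span of $Z$, so both models have $h=o_p(1)$ and $\delta^2=O_p(p/T)$. Moreover $D/p\overset{p}{\to}g$. The ratios $r/p$ and $L/p$ converge in probability to 1 for the large model. For the small model they converge to $\lim T(\|\theta\|^2-\beta_T^2)/p=g-a>\rho_0$.

\emph{The gain of the small model.} Given $\theta$, the variable $z_i(\theta-\beta_Tu)+\varepsilon_i$ is independent of $x_i$ and normal, with variance $\|\theta\|^2-\beta_T^2+\sigma^2=1$. So $(x,y)$ has exactly the law \eqref{test}. Along a subsequence, with probability bounded away from zero, the gain of the small model is therefore at least $(1-\pi)cap(1-o(1))$.

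\emph{The gain of the large model.} This gain is a function of $(Z,y)$. Let $P_1$ be the law of $(Z,y)$, and let $P_2$ be its law when $\theta\sim N(0,\sigma^2gI/T)$ instead. Under $P_2$ and given $Z$, the covariance of $y$ is $\sigma^2(I+gZZ'/T)$.

Consider forecasts over $(t_1,t_2]$ that use only outcomes after time $t'$, where $(t_j-t')/T\to s_j$ for $j=1,2$. By Lemma 3 and \eqref{gram}, their gain under $P_2$ is at most
\[
p\Big\{g(s_2-s_1)-\log\frac{1+gs_2}{1+gs_1}\Big\}+o_p(p)=p\int_{s_1}^{s_2}g\kappa_s\,ds+o_p(p).
\]
For a recursive scheme take $t'=0$ and $(s_1,s_2)=(\pi,1)$. For a rolling scheme, cut the evaluation period into $k$ nearly equal blocks and take $t'=t_1-R$ in each. Then $(s_1,s_2)=(\pi,\pi+(1-\pi)/k)$, and $k$ can be any fixed integer. In either case, for every $\zeta>0$,
\begin{equation}\label{large}
P_2\{\Delta>(1-\pi)(\Gamma(g)+\zeta)p\}\to0 .
\end{equation}

To transfer this to $P_1$, note that the normal prior puts mass at least some $c_1>0$ on the shell $|\sqrt T\|\theta\|-\sigma\sqrt{gp}|\le1$. Couple a draw from this shell with the point of the sphere on the same ray. Convexity of relative entropy then gives
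\[
\mathrm{KL}(P_1\|P_2)\le\log(1/c_1)+1/(2\sigma^2)=O(1).
\]
Every event $A$ satisfies $P_1(A)\log\{1/P_2(A)\}\le\mathrm{KL}(P_1\|P_2)+\log2$. So \eqref{large} also holds under $P_1$.

\emph{Conclusion.} Since $ca>\Gamma(g)$, the small model is selected with probability not tending to zero, and its loss ratio tends to $g-a>\rho_0$. There are sets of values of $(Z,\theta)$, with probability tending to one, on which the required design conditions hold deterministically. By averaging, we can fix a point of each set at which the conditional probability of such a selection is at least its unconditional probability minus $o(1)$. This gives the nonrandom problems. The last claim follows because $\rho(c)>1$ whenever $c>b^*$.
\end{proof}

\subsection*{3.3\quad Time-varying Parameter Case}

Now let $\hat\mu(\alpha)=S_\alpha y$, where $S_\alpha$ is nonrandom and symmetric with eigenvalues in $[0,1]$. This covers basis expansions and quadratic roughness penalties for the model $y_i=x_i\beta_i+\varepsilon_i$. A candidate's forecasts may depend on its own $S_\alpha$. Take $t_0=0$ and $f=0$. Fix $b\in(0,1)$ and a nonrandom matrix $B$ with $0\prec B\preceq I$, both common to all models. Score the $K$-forecast defined by
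\begin{equation}\label{tvp}
(I+K)^{-1}=(1-b)B+b(I-S_\alpha)^2 .
\end{equation}
The matrix $B$ takes over the role of the benchmark. It is small in directions where the signal may be strong.

\begin{assumption}
Assumption 1(a) holds with a common variance $\sigma^2$, and $\tr S=O(r)$. In addition:

(a) $-\log\det\{(1-b)I+b(I-S)^2\}=2b\tr S+o(r)$.

(b) $\log\det B=o(r)$ and $\max_iK_{ii}\,(1+\mu'B\mu/r)\to0$.
\end{assumption}

No stability over time is required. Part (a) determines $b$ and involves only the smoothers. For projections it holds exactly with $b=b_0$. Kernel smoothers are treated after the theorem.

\begin{thm}
Under Assumption 2, the forecasts defined by \eqref{tvp} make $\hat\alpha$ asymptotically optimal.
\end{thm}

\begin{proof}
If $A_1\succeq A_0\succ0$ and $C\succeq0$, then
\[
0\le\log\det(A_1+C)-\log\det(A_0+C)\le\log\det A_1-\log\det A_0,
\]
as follows by differentiating along the segment from $A_0$ to $A_1$. Apply this with $A_1=(1-b)I$, $A_0=(1-b)B$ and $C=b(I-S)^2$. Assumption 2 gives $\log\det(I+K)=2b\tr S+o(r)$. By \eqref{facts}, $\sum v_i=2b\tr S+o(r)$ as well. Since $\mu'(I+K)^{-1}\mu\le\mu'B\mu+r$, Lemma 2 yields
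\[
Q=(1-b)y'By+b\{\|y-Sy\|^2+2\sigma^2\tr S\}+o_p(r).
\]
The expression in braces equals $\|\varepsilon\|^2+L+2\varepsilon'(I-S)\mu-2(\varepsilon'S\varepsilon-\sigma^2\tr S)$. By Lemma 1, the last two terms and $L-r$ are $o_p(r)$. Thus $Q$ is a common term plus $bL(1+o_p(1))$.
\end{proof}

To apply the theorem to kernels, let $U$ be the orthonormal discrete cosine basis ordered by frequency. Its entries are at most $\sqrt{2/T}$ in absolute value. Let $\varphi:[0,\infty)\to[0,1]$ be nonincreasing with $0<\int\varphi<\infty$, and put
\begin{equation}\label{kernel}
S_\alpha=U\diag\{\varphi(j/\alpha):0\le j<T\}U' .
\end{equation}
This is two-sided kernel smoothing with reflection at the endpoints, transfer function $\varphi$, and bandwidth proportional to $T/\alpha$. Define $b_\varphi$ by
\begin{equation}\label{bphi}
-\frac1b\int_0^\infty\log\{1-b\varphi(2-\varphi)\}=2\int_0^\infty\varphi .
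\end{equation}
The left side increases strictly in $b$. It is at most the right side at $b=1/2$, because $e^{-w}\le1-w+w^2/2$. It is at least the right side at $b=b_0$, because $(e^{-z}-1+z)/z^2$ decreases, which gives $e^{-2b_0w}\ge1-b_0w(2-w)$ on $[0,1]$. So $b_\varphi$ is unique and lies in $[1/2,b_0]$.

\begin{rem}
Let $\mu_i=M(i/T)$ for any Riemann integrable $M$, and let the errors be i.i.d.\ with mean zero, positive variance and eight moments. Let $\alpha$ range over the integers from $\alpha_{\min}\to\infty$ to $\alpha_{\max}=o(T)$. Take $b=b_\varphi$, and let $B$ divide the first $k$ cosine coefficients by $k$, where $k\to\infty$ and $k^2\le\alpha_{\min}$. Then Assumption 2 holds.

Indeed, monotone Riemann sums give $\tr S\asymp\tr S^2\asymp\alpha$, so $\tr S=O(r)$ and $\sum r^{-2}\to0$. They also turn \eqref{bphi} into part (a). For part (b), $|\log\det B|=k\log k=o(\alpha)$ and $K_{ii}\le2\tr K/T=O(\alpha/T)$. Finally, $\mu'B\mu=o(T)$ because $M$ can be approximated in mean square by a cosine polynomial. The same one-sided forecasts therefore select an optimal two-sided bandwidth whether the trend is smooth, kinked, or has breaks.
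\end{rem}

For a model with one regressor and $B=I$, \eqref{tvp} is the ridge forecast with $g=b/(1-b)$, which has efficiency $b$. The constant $b_\varphi$ cannot be improved when kernel estimates of a time-varying coefficient compete with ordinary regressions.

\begin{thm}
Let $t_0=0$ and $T\beta_T^4\to0$. Suppose a scheme has $\limsup_TP(\Eff\ge c)>0$ for some $c>b_\varphi$. Then it fails to be asymptotically optimal on a sequence of problems that satisfies Assumption 2 with $b=b_\varphi$ and $B=I$. The two candidates are a regression on one variable and a time-varying coefficient model estimated with the kernel \eqref{kernel}.
\end{thm}

\begin{proof}
See appendix.
\end{proof}

\section*{4\quad Implications and Discussion}

Theorems 1 to 3 and Remark 1 give an exact frontier. Among schemes with limiting efficiency at least $c\in(0,1)$, the smallest worst-case loss ratio is $\max\{1,\rho(c)\}$.\footnote{The worst case is taken over the problems of Theorem 1 with $\Omega=I$ for recursive schemes. For rolling schemes it is taken over the problems of Theorem 2, with $T\beta_T^4\to0$ in \eqref{test}.} For recursive forecasts with $\pi=0$,
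\[
\rho(c)=\frac1c\log\frac1{1-c}-1 .
\]
Retaining 95 percent of the predictability thus means accepting, on some problems, more than twice the smallest IMSE. The conflict resembles the one Yang (2005) finds between consistency and minimax risk, but here both goals concern squared error.

Ordinary least squares forecasts lie at the end of the frontier. If $t_0\to\infty$ and $\beta_T^2=t_0^{-1/2}$, their expected total squared estimation error in \eqref{test} is at most $T/(t_0-2)=o(T\beta_T^2)$, so $\Eff\overset{p}{\to}1$. By Theorem 3 their worst-case loss ratio is at least $\langle1/s\rangle$. This is $\log(1/\pi)/(1-\pi)$ for recursive forecasts and $1/\pi$ for rolling forecasts. It is infinite when $t_0=o(T)$. The equivalence between criteria described by Lusompa (2025) therefore does not extend to problems in which estimation variance matters.

\begin{center}
\begin{tabular}{llcccc}
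\hline
& $\pi$ & 0 & 0.10 & 0.25 & 0.50\\
\hline
Recursive & optimal $g^*$ & 3.92 & 4.12 & 4.86 & 7.42\\
& largest efficiency $b^*$ & 0.797 & 0.862 & 0.923 & 0.975\\
& least squares ratio $\langle1/s\rangle$ & $\infty$ & 2.56 & 1.85 & 1.39\\
\hline
Rolling & optimal multiplier & -- & 0.182 & 0.400 & 0.667\\
& largest efficiency $b^*$ & 0 & 0.331 & 0.640 & 0.889\\
& least squares ratio $\langle1/s\rangle$ & $\infty$ & 10 & 4 & 2\\
\hline
\end{tabular}
\end{center}

The cost disappears as $\pi\to1$, which agrees with Ing (2007). For any smaller $\pi$, an out-of-sample R-squared cannot both measure weak predictability consistently and rank full-sample fits optimally. A researcher who wants both should score two sets of forecasts.

The results have limits. The bound concerns weak predictability beyond the benchmark, and it places no restriction on strong signals that all candidates share. The optimality theorems assume independent errors and strictly exogenous regressors, so they do not cover lagged dependent variables. The lower bounds hold in any larger class of problems, since they already hold with normal errors.

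\section*{5\quad Conclusion}

Pseudo-out-of-sample selection can be made asymptotically optimal for the full-sample fit while evaluating on most of the data, provided the forecasts are shrunk. The resulting loss of forecast accuracy is unavoidable, and this paper finds its exact size for recursive forecasts, rolling forecasts and kernel estimates of time-varying parameters. Whether the same constants are attainable in autoregressions remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. \emph{J. Econometrics} 47.

Clark, T. E. and M. W. McCracken (2009). Combining forecasts from nested models. \emph{Oxford Bull. Econ. Statist.} 71.

Clark, T. E. and K. D. West (2007). Approximately normal tests for equal predictive accuracy in nested models. \emph{J. Econometrics} 138.

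Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.

Dawid, A. P. (1984). Statistical theory: The prequential approach. \emph{J. Roy. Statist. Soc. A} 147.

Djogbenou, A. A. (2026). Rolling window selection in FAR models with structural instabilities. arXiv:2610.12025.

George, E. I. and D. P. Foster (2000). Calibration and empirical Bayes variable selection. \emph{Biometrika} 87.

Gohberg, I. C. and M. G. Krein (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.

Hansen, P. R. and A. Timmermann (2015). Equivalence between out-of-sample forecast comparisons and Wald statistics. \emph{Econometrica} 83.

Hart, J. D. and S. Yi (1998). One-sided cross-validation. \emph{J. Amer. Statist. Assoc.} 93.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. \emph{Ann. Statist.} 35.

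Inoue, A. and L. Kilian (2006). On the selection of forecasting models. \emph{J. Econometrics} 130.

Li, J. (2026). The impossible trinity of time-series validation. arXiv:2609.29530.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. \emph{Ann. Statist.} 15.

Lusompa, A. (2025). Regression model selection under general conditions. arXiv preprint, October 2025.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory} 30.

Savchuk, O. Y. and J. D. Hart (2017). Fully robust one-sided cross-validation for regression functions. \emph{Comput. Statist.} 32.

van Erven, T., P. Gr\"unwald and S. de Rooij (2012). Catching up faster by switching sooner. \emph{J. Roy. Statist. Soc. B} 74.

Wei, C. Z. (1992). On predictive least squares principles. \emph{Ann. Statist.} 20.

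Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? \emph{Biometrika} 92.

Zhang, T. and J. Lei (2023). Online estimation with rolling validation. arXiv:2310.12140.

\endgroup

\section*{Appendix}

\subsubsection*{Proof of Theorem 2}
\begin{proof}
Take $X'X=I$ and let $P_i=\Pi_{i-1}-\Pi_{i-1-R}$. The rolling least squares forecasts are $Fy$, where row $i>R$ of $F$ is $x_i(X'P_iX)^{-1}X'P_i$ and the other rows are zero. With $\kappa=\kappa_\pi$, the gain is
\[
\Delta=2\kappa y'Fy-\kappa^2\|Fy\|^2 .
\]

Since $X'P_iX=(R/T)I+O(\delta)$ in operator norm, we can write $F=(T/R)F_0+F_1$ with $\|F_1\|^2=O(p\delta^2)$. Here $F_0$ keeps the entries of $H$ with $i>R$ and $i-R\le j<i$. Triangular truncation is bounded in the Schatten norm $\|A\|_4=\|A'A\|^{1/2}$, uniformly in the dimension (Gohberg and Krein, 1970). The matrix $F_0$ is a difference of two shifted triangular truncations of $H$, with some rows set to zero. Hence $\|F'F\|^2=O(r)$ and $\|F\|_{\op}^2=O(\sqrt r)$. Also $\|F\|^2=O(r)$.

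For $i>R$ we have $(FH\mu)_i=(H\mu)_i$. Since $X'\eta=0$, we have $\|X'P_i\eta\|\le2\delta\|\eta\|$, and so $\|F\eta\|^2=O(p\delta^2r)=o(r)$. Using $D=O(r)$, both $\mu'F\mu$ and $\|F\mu\|^2$ therefore equal
\[
(1-\pi)\|H\mu\|^2+o(r)=(1-\pi)(D-\|\eta\|^2)+o(r).
\]
The vectors $F\mu$, $F'\mu$ and $F'F\mu$ have squared norms $O(r^{3/2})$, and $F$ has zero diagonal. By Lemma 1, the terms of $\Delta$ that are linear in $\varepsilon$ are $o_p(r)$, and so are $\varepsilon'F\varepsilon$ and $\|F\varepsilon\|^2-E\|F\varepsilon\|^2$.

Let $n_j$ be the number of windows containing $j$. The corresponding dates $i$ form an interval, so $\sum_i(F_0)_{ij}^2=H_{jj}\{n_j/T+O(\delta)\}$. The sequence $n_j/T$ has bounded variation, and $\sum n_j=R(T-R)$. Assumption 1(c) and summation by parts give
\[
E\|F\varepsilon\|^2=\frac{T^2}{R^2}\sum_jH_{jj}\sigma_j^2\frac{n_j}T+o(r)=\frac{1-\pi}\pi\nu+o(r).
\]
Thus $\Delta=(1-\pi)\{(2\kappa-\kappa^2)(D-\|\eta\|^2)-\kappa^2\nu/\pi\}+o_p(r)$, which is \eqref{expansion}. The bound on the ratio follows as in Theorem 1.
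\end{proof}

\subsubsection*{Proof of Theorem 5}
\begin{proof}
Write $b=b_\varphi$. For $S$ as in \eqref{kernel}, put $W=2S-S^2$, $K=(I-bW)^{-1}-I$ and $N=\tr K-\log\det(I+K)$. By Riemann sums, $N/\alpha$ has a positive limit as $\alpha\to\infty$ with $\alpha/T\to0$. Choose $\alpha$ so that $N/(T\beta_T^2)$ converges to a point of $(b,c)$. Then $\alpha\asymp T\beta_T^2$ and $\alpha^2/T\to0$.

Let $y_i=x_i\beta_T+z_i\theta_i+\varepsilon_i$. Here $x$ and $\varepsilon$ are as in \eqref{test}, the $z_i$ are independent random signs, and $\theta$ is centered normal with covariance $(1+\beta_T^2)K$. These four vectors are independent. Model 1 regresses $y$ on $x$. Model 2 gives $z$ a time-varying coefficient and has smoothing matrix $\diag(z)S\diag(z)$.

Given $\theta$, the chi-square divergence of the law of $(x,y)$ from \eqref{test} is
\[
\prod_i\cosh(\theta_i^2)-1\le\exp\Big(\sum_i\theta_i^4/2\Big)-1 .
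\]
This is $o_p(1)$, because $E\sum\theta_i^4=O(\alpha^2/T)$. So with probability not tending to zero, model 1 gains at least $cT\beta_T^2(1-o(1))$. Given $z$, the vector $y$ is centered normal with covariance $(1+\beta_T^2)\{I+\diag(z)K\diag(z)\}$. By Lemma 3, model 2 gains at most $N+o_p(\alpha)$. Hence model 1 is selected with probability not tending to zero.

Given $(x,z)$ for model 1, and given $z$ for model 2, the loss is a normal quadratic form with variance $O(\alpha)$. Taking means gives
\[
L(1)=\tr K+o_p(\alpha),\qquad L(2)=T\beta_T^2+\tr\{(I-W)K\}+\tr S^2+o_p(\alpha).
\]
Now $bW(I+K)=K$, and by \eqref{bphi}, $\tr W+\tr S^2=2\tr S=b^{-1}\log\det(I+K)+o(\alpha)$. Therefore
\[
L(1)-L(2)=N/b-T\beta_T^2+o_p(\alpha),
\]
which is asymptotically a positive multiple of $\alpha$. Both losses are of order $\alpha$, so $L(1)/L(2)$ has a limit above one.

With probability tending to one, both risks and $\|\mu\|^2$ are of order $\alpha$, and the diagonals of both forecast matrices $K$ tend to zero. Assumption 2(a) holds for model 2 by \eqref{bphi}, and for model 1 because both of its main terms are bounded. Fixing $(x,z,\theta)$ by averaging, as in Theorem 3, completes the proof.
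\end{proof}

\begin{lem}
Under Assumption 1(a), let $a(\alpha)$ and $A(\alpha)$ be nonrandom with $\|a\|^2=O(r^{3/2})$ and $\|A\|^2=O(r)$. Then $a'\varepsilon$ and $\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon$ are $o_p(r)$.
\end{lem}

\begin{proof}
The inequalities of Whittle (1960) give
\[
E|a'\varepsilon|^{4q}\le C\|a\|^{4q},\qquad E|\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon|^{2q}\le C\|A\|^{2q}.
\]
So for fixed $\zeta>0$, each quantity exceeds $\zeta r$ in absolute value with probability $O(r^{-q})$. Sum over $\alpha$.
\end{proof}

The next lemma is a ridge version of the decomposition of accumulated prediction errors in Wei (1992).

\begin{lem}
Let Assumption 1(a) hold, let $K(\alpha)$ be nonrandom, and put $\bar v=\max v_i$ and $a=\mu-f$. Suppose $\bar v\to0$, $\sum v_i=O(r)$ and $\bar v\,a'(I+K)^{-1}a=o_p(r)$. Then the $K$-forecast satisfies
\[
Q=J_T-J_{t_0}+\sum_{i>t_0}v_i\sigma_i^2+o_p(r),
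\]
where $J_t$ is the quadratic form of $(I+K_t)^{-1}$ in the first $t$ entries of $y-f$, and $J_0=0$.
\end{lem}

\begin{proof}
Let $e=(I-G)(a+\varepsilon)$. Inverting the leading blocks of \eqref{chol} gives $J_t=\sum_{i\le t}e_i^2/(1+v_i)$. Hence $Q-J_T+J_{t_0}=(a+\varepsilon)'A(a+\varepsilon)$, where
\[
A=(I-G)'\diag\Big(\frac{v_i1\{i>t_0\}}{1+v_i}\Big)(I-G),\qquad 0\preceq A\preceq\bar v(I+K)^{-1}\preceq\bar vI .
\]
Thus $a'Aa=o_p(r)$. By \eqref{facts}, $\tr A\le\sum v_i$, so $\|A\|^2=O(r)$. Again by \eqref{facts},
\[
E\varepsilon'A\varepsilon=\sum_{i>t_0}\frac{v_i}{1+v_i}\{\sigma_i^2+O(v_i)\}=\sum_{i>t_0}v_i\sigma_i^2+o(r).
\]
Lemma 1 applies to $\varepsilon'A\varepsilon$, and the cross term is $o_p(r)$ by the Cauchy--Schwarz inequality. This last step holds path by path, so $f$ may depend on the errors.
\end{proof}

The last lemma is a bound on the cost of learning in real time, in the tradition of Rissanen (1984).

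\begin{lem}
Let $y\sim N(0,\sigma^2(I+K))$, where $\sigma\to1$, $\|K\|_{\op}=O(1)$, $\max K_{ii}\to0$, and $\tr K=O(p)$ for some $p\to\infty$. For any $t$ and any measurable forecasts $m_i(y_1,\dots,y_{i-1})$,
\[
\sum_{i>t}\{y_i^2-(y_i-m_i)^2\}\le\sum_{i>t}K_{ii}-\log\frac{\det(I+K)}{\det(I+K_t)}+o_p(p).
\]
\end{lem}

\begin{proof}
Put $m^*=Gy$, $e=y-m^*$ and $d=m-m^*$. Given the past, $e_i$ is $N(0,\sigma^2(1+v_i))$, and this variance is at most 2 for large $T$. The left side equals
\[
\sum_{i>t}m_i^{*2}+2\sum_{i>t}m_i^*e_i+\sum_{i>t}(2d_ie_i-d_i^2).
\]
The conditional mean of $\exp\{(2d_ie_i-d_i^2)/4\}$ is at most one. So the last sum exceeds $w$ with probability at most $e^{-w/4}$, whatever the forecasts are.

The middle sum is a martingale with variance $O(p)$. By \eqref{chol}, $\|G\|_{\op}=O(1)$. So the covariance of $m^*$ has bounded operator norm and trace $O(p)$, and the first sum also has variance $O(p)$. Its mean is $\sigma^2\sum_{i>t}(K_{ii}-v_i)$. The result now follows from \eqref{facts}, since $\sum v_i^2=o(p)$.
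\end{proof}

\end{document}
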